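# Depth-Free Node Selection: Every Undirected Graph Has Boundedly Many Node Types for Message Passing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Node selection accelerates graph contrastive learning on the premise that most nodes are redundant. Known justifications of this premise fix the depth of the encoder, and often linearize it. We prove it for all depths at once. For features of bounded Gaussian width, every undirected graph has a partition into boundedly many cells on which all nonexpansive mean-aggregation networks are nearly constant, in degree-weighted mean square. The number of cells is independent of the size, density and spectral gap of the graph, and of the depth, width and weights of the network. The main step is a theorem on critical depths. Every undirected graph has a bounded number of them, and a graph convolutional network (GCN) barely changes if it stops propagating at the appropriate one. For GCNs, one random node sample of bounded size is then a coreset for all depths. We also show that an optimum of the contrastive loss yields label-free views within a factor of two of any view generator, in both diversity and locality. Counterexamples show that neither undirectedness nor nonexpansiveness can be dropped.**

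***Index Terms*—Graph Neural Network, Contrastive Learning, Coreset, Regularity Lemma**

## I. Introduction

Graph contrastive learning pre-trains a graph neural network (GNN) without labels. Li, Di, Chen and Zhou [1] observed that a fraction of the nodes trains the encoder about as well as the whole graph. Their framework, E²GCL, selects representatives by clustering the propagated features $\mathbf A_n^L\mathbf X$. It then generates views that should be diverse while preserving each node's locality.

Nodes are selected before the encoder is trained. The underlying question is therefore whether nodes are redundant *for every encoder that might later be used*. Existing answers have three limitations.

First, the analysis in [1] *linearizes* the encoder and omits the negative samples. Second, guarantees for nonlinear encoders *fix the depth*. This holds for medoids under the tree mover's distance [2], for graphon regularity [3], and for compactness theorems on computation trees [4]–[7]. Third, over-smoothing results do control deep networks, but their rates need a *spectral gap* or strictly contracting layers [8], [9]. Without these, a graph can have structure at arbitrarily many scales, and each scale might separate nodes that all earlier scales left together.

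We prove that this cannot go on indefinitely. In Tab. I, $B$ is the diameter of the feature set, $w$ is its Gaussian width, and $\varepsilon$ is the accuracy.

**TABLE I: Guarantees for summarizing nodes.**

| Work | Graphs | Encoders | Depths | Size of summary |
|---|---|---|---|---|
| E²GCL [1] | any | linearized GCN | one | no a priori bound |
| Medoids [2] | any | Lipschitz | one | no a priori bound |
| Regularity [3] | dense | Lipschitz | bounded | depends on depth |
| Compactness [4]–[7] | dense or sparse | Lipschitz | bounded | depends on depth |
| **Theorem 2** | any undirected | nonexpansive GCN | **all** | $\exp(O(B^2w^4/\varepsilon^6))$ |
| **Theorem 3** | any undirected | nonexpansive message passing | **all** | depends only on $B,w,\varepsilon$ |

The proof has to overcome three difficulties.

- Each network loses only a bounded amount of variance, but different networks may lose it at different depths. We need one bound for all networks together.
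- A deep network might behave atypically exactly on the selected nodes. A union bound over infinitely many depths is not available.
- Layers that treat a node and its neighbors separately can multiply the natural complexity bound at every step.

Our contributions are as follows.

- We prove that every undirected graph has only $O(B^2w^2/\varepsilon^4)$ critical depths (Theorem 1).
- We obtain one partition and one sampled coreset for GCNs of all depths (Theorem 2).
- We extend the partition to all nonexpansive mean-aggregation networks, including GraphSAGE and residual layers (Theorem 3). This is our main result.
- We show that contrastive learning yields nearly optimal label-free views (Theorem 4), and we give lower bounds (Theorem 5).

## II. Preliminary and Related Works

Let $G(V,\mathbf A,\mathbf X)$ be a finite undirected graph with nonnegative edge weights and positive degrees. Self-loops are allowed. The random walk $P(v,u)=\mathbf A[v][u]/\deg(v)$ is reversible for the distribution $\mu_v\propto\deg(v)$.

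We write $|\cdot|$ for the Euclidean norm and $\oplus$ for concatenation. For a vector-valued function $f$ on $V$, put $\|f\|_p^p=\sum_v\mu_v|f(v)|^p$ and $\|f\|=\|f\|_2$. For a partition $\Pi$, the function $\Pi f$ replaces $f$ by its mean on each cell. Absolute constants are denoted by $C$.

### A. Graph Neural Network

A *nonexpansive message passing network* computes

$$h^0=\phi_0(x),\qquad h^l=\phi_l\big(\sqrt{1-\alpha_l}\,h^{l-1}\oplus\sqrt{\alpha_l}\,Ph^{l-1}\big),\quad 1\le l\le L. \tag{1}$$

Here $\alpha_l\in[0,1]$, and the $\phi_l$ are arbitrary 1-Lipschitz maps between Euclidean spaces, applied at each node. Let $\mathcal M$ be the set of outputs $h^L$, over all depths, widths, maps and coefficients.

Taking every $\alpha_l=1$ gives a GCN, $h^l=\phi_l(Ph^{l-1})$. Let $\mathcal F_L$ be the set of outputs of depth-$L$ GCNs, and let $\mathcal F=\bigcup_L\mathcal F_L$.

Eq. (1) includes GraphSAGE layers [10], $\mathrm{ReLU}(W_1h+W_2Ph+b)$, with $\|W_1\|_{op}+\|W_2\|_{op}\le1$. It also includes residual layers $(1-\alpha)h+\alpha\phi(Ph)$. For positively homogeneous layers, symmetric normalization [11] reduces to Eq. (1) on dividing the features and states of $v$ by $\sqrt{\deg(v)}$. If the layers have other Lipschitz constants, our errors are multiplied by their product.

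The features lie in a compact set $\mathcal X$ of diameter $B$. Its Gaussian width is $w=w(\mathcal X)$, where $w(K)=\mathbb E\sup_{y\in K}\langle g,y\rangle$ and $g$ is a standard Gaussian vector. The unit ball of $\mathbb R^d$ has $w\le\sqrt d$. One-hot features with $q$ categories have $w\le\sqrt{2\ln q}$.

Translations change each state only by a constant. We may therefore assume that $0\in\mathcal X$ and $\phi_l(0)=0$. The values of every state then have norm and diameter at most $B$.

### B. Graph Contrastive Learning

Given an encoder $f$ and $v\sim\mu$, let $Y=f(v)+\sigma g$ be a noisy representation. The InfoNCE loss [12] with all nodes as negatives is

$$l_\sigma(f)=-\mathbb E\ln\frac{e^{-|Y-f(v)|^2/2\sigma^2}}{\sum_u\mu_ue^{-|Y-f(u)|^2/2\sigma^2}}=-I(v;Y). \tag{2}$$

The InfoMin principle [13] asks that views share little information while retaining what a given task needs. Johnson et al. [14] show that, for given views, contrastive learning can find a minimax-optimal basis for view-invariant tasks. In Sec. IV the task class is given and the views are to be chosen.

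### C. Coreset Selection

Following the gradient-matching approach of [15], E²GCL reduces node selection to a representativity objective. With degree weights, that objective is

$$RS(V_s,f)=\sum_v\mu_v\min_{u\in V_s}|f(v)-f(u)|. \tag{3}$$

In [1], $f$ is the single map $\mathbf A_n^L\mathbf X$. We will control all $f\in\mathcal F$ together. In an unweighted graph, replacing $\mu$ by the uniform distribution costs at most a factor of the average degree.

We use the following standard facts on Gaussian width [16].

- We have $w(\operatorname{conv}K)=w(K)$, $w(K\times K')=w(K)+w(K')$, and $\operatorname{diam}K\le\sqrt{2\pi}\,w(K)$.
- If $\phi$ is $\Lambda$-Lipschitz, then $w(\phi(K))\le\Lambda w(K)$ (Sudakov–Fernique).
- $K$ is covered by $\exp(Cw(K)^2/\varepsilon^2)$ balls of radius $\varepsilon$ (Sudakov).

We also use Doob's $L^2$ maximal inequality, and Kirszbraun's theorem that a 1-Lipschitz map between subsets of Euclidean spaces extends to the whole space [17].

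For powers of a reversible Markov operator, maximal and variational inequalities are known [18], [19]. Theorem 1 is a nonlinear counterpart in which the exceptional depths are common to all networks.

## III. Node Selector

We first analyze one depth and bound the number of depths that matter. We then construct the coreset for GCNs. Finally, we treat general message passing.

### A. Theoretical Analysis

For a GCN, define $K_0=\phi_0(\mathcal X)$ and $K_l=\phi_l(\operatorname{conv}K_{l-1})$. The layer-$l$ states lie in $K_l$ *whatever averaging weights are used*. Alternating convex hulls and contractions, as in [20], gives

$$w(K_l)\le w\quad\text{for all } l. \tag{4}$$

A class is *closed under concatenation* if it contains $\bigoplus_ja_jf_j$ whenever it contains the $f_j$, the $a_j$ are positive, and $\sum_ja_j^2=1$. Each $\mathcal F_L$ has this property: run the networks in parallel and scale block $j$ by $a_j$.

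The first two lemmas are preparatory. The first is a purification argument in the manner of [21].

**Lemma 1.** *Let $v\sim\nu$ be a random node, and let $c$ be a jointly distributed label with $k$ values. There is a partition with at most $k+k^2$ cells such that every $f$ satisfies*

$$\|f-\Pi f\|_{L^2(\nu)}^2\le2\,\mathbb E|f(v)-\mathbb E[f\mid c]|^2 .$$

*Proof.* Let $\kappa_v\in\mathbb R^k$ be the law of $c$ given $v$. Consider the polytope of families $(\kappa'_v)$ of probability vectors for which

$$\sum_v\nu_v\sum_c\kappa'_v(c)(\kappa_v-e_c)(\kappa_v-e_c)^\top$$

has the same value as at $\kappa'=\kappa$. At a vertex $\kappa'$, all but at most $k^2$ of the $\kappa'_v$ are point masses. Make the exceptional nodes singletons, and group the others by label.

Put $m(c)=\mathbb E[f\mid c]$ and $\bar f(v)=\sum_c\kappa_v(c)m(c)$. By the constraint, $\mathbb E|\bar f(v)-m(c)|^2$ is the same under $\kappa'$ and $\kappa$. Hence the squared error of the partition is at most

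$$\mathbb E_{\kappa'}|f-m(c)|^2\le2\,\mathbb E|f-\bar f|^2+2\,\mathbb E_\kappa|\bar f-m(c)|^2=2\,\mathbb E_\kappa|f-m(c)|^2.\qquad\square$$

**Lemma 2.** *Let $\mathcal G$ be closed under concatenation, with $w(f(V))\le\omega$ for all $f\in\mathcal G$. For every distribution $\nu$ and $0<\varepsilon\le3\omega$, there is a partition with at most $\exp(C\omega^2/\varepsilon^2)$ cells such that $\|f-\Pi f\|_{L^2(\nu)}\le\varepsilon$ for all $f\in\mathcal G$.*

*Proof.* By Sudakov's inequality, each $f$ has a partition with at most $k=\exp(C\omega^2/\varepsilon^2)$ cells and squared error at most $\varepsilon^2/4$. Concatenation forms convex combinations of squared errors. The minimax theorem therefore gives one random partition with at most $k$ cells whose expected squared error is at most $\varepsilon^2/4$ for every $f$.

View partitions as projections in $L^2(\nu)$. Let $M=\mathbb E\Pi$, and let $\hat M$ be the mean of $m$ independent copies. Then $\mathbb E\|\hat M-M\|_{HS}^2\le k/m$. A centered $f$ has squared norm at most $2\pi\omega^2$. For $m=\lceil k(8\pi\omega^2/\varepsilon^2)^2\rceil$, some outcome thus satisfies $\langle f,(I-\hat M)f\rangle\le\varepsilon^2/2$ for all $f\in\mathcal G$.

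Label $v$ by a uniformly chosen copy and its cell in that copy, and apply Lemma 1. $\square$

Lemma 2 applies to each $\mathcal F_L$. It does not apply to their union, because networks of different depths cannot be run in parallel. To compare depths, we tilt the random walk. The next lemma says that errors from successive tilts add in squares, even through nonlinear layers.

Let $Z_s\sim\mu$ and $Z_{l-1}\sim P(Z_l,\cdot)$. Write $\mathbb E_l$ for expectation given $Z_s,\dots,Z_l$. Let $u$ be a function of the path with $|u|\le1$ and $\mathbb E_su=0$, and let $0<\eta\le1/2$. For $\xi\in\{-,0,+\}$, let $\mathbb E^\xi$ denote expectation with density $1+\xi\eta u$.

Given 1-Lipschitz maps $\phi_1,\dots,\phi_s$ fixing $0$, define an operator $\Gamma^\xi$ by

$$Y_0=h(Z_0),\qquad Y_l=\phi_l(\mathbb E^\xi_lY_{l-1}),\qquad(\Gamma^\xi h)(Z_s)=Y_s .$$

Thus $\Gamma^0$ applies $s$ ordinary GCN layers.

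**Lemma 3 (Tilting).** *For all $h$ and $\tilde h$,*

$$\tfrac12\sum_\pm\|\Gamma^\pm\tilde h-\Gamma^0h\|^2\le\|\tilde h-h\|^2+84\eta^2(\delta+\tilde\delta),$$

*where $\delta=\|h\|^2-\|\Gamma^0h\|^2$ and $\tilde\delta=\|\tilde h\|^2-\frac12\sum_\pm\|\Gamma^\pm\tilde h\|^2$.*

*Proof.* Put $u_l=\mathbb E_lu$, $H_l^\pm=1\pm\eta u_l\in[\frac12,\frac32]$, and $\tau_l^2=\mathbb E_l(u_{l-1}-u_l)^2$. For a vector $A$ determined by $Z_s,\dots,Z_{l-1}$,

$$\mathbb E_l^\pm A=\mathbb E_lA\pm\eta\,\frac{C_l(A)}{H_l^\pm},\qquad C_l(A)=\mathbb E_l[(u_{l-1}-u_l)A]. \tag{5}$$

Moreover $|C_l(A)|\le\tau_l\,\mathrm{sd}_l(A)$, where $\mathrm{sd}_l(A)^2=\mathbb E_l|A-\mathbb E_lA|^2$.

Let $Y_l$ be the untilted states started from $h$, and $Y_l^\pm$ the tilted states started from $\tilde h$. Write

$$M_l=\mathbb E_lY_{l-1},\quad M_l^\pm=\mathbb E_l^\pm Y^\pm_{l-1},\quad a_l=\mathrm{sd}_l(Y_{l-1}),\quad b_l=\mathrm{sd}_l(Y^-_{l-1}).$$

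*Step 1: variance budgets.* Since $|Y_l|\le|M_l|$, we have $a_l^2\le\mathbb E_l|Y_{l-1}|^2-|Y_l|^2$. Hence $\mathbb E\sum_la_l^2\le\delta$.

In the same way, the conditional variances under $\mathbb E^\pm$ have expected sum at most $\delta^\pm=\mathbb E^\pm|\tilde h(Z_0)|^2-\|\Gamma^\pm\tilde h\|^2$. These two numbers are nonnegative and average to $\tilde\delta$. The tilted conditional densities are at least $1/3$, and the tilted density is at least $1/2$. Therefore $\mathbb E\sum_lb_l^2\le6\delta^-\le12\tilde\delta$.

*Step 2: a Carleson embedding.* Put $S_a=\sum_l\tau_la_l$ and $S_b=\sum_l\tau_lb_l$. We claim that

$$\mathbb ES_a^2\le4\delta,\qquad\mathbb ES_b^2\le48\tilde\delta. \tag{6}$$

Take $R\ge0$ with $\mathbb ER^2=1$. Let $R_l^*=\max_{l\le i\le s}\mathbb E_iR$ and $R^*_{s+1}=0$. Since $\mathbb E_i\sum_{l\le i}\tau_l^2\le1$, Doob's inequality gives

$$\mathbb E\sum_l(R_l^*)^2\tau_l^2=\mathbb E\sum_i\big((R_i^*)^2-(R_{i+1}^*)^2\big)\sum_{l\le i}\tau_l^2\le\mathbb E(R_1^*)^2\le4 .$$

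By Cauchy–Schwarz, $\mathbb E[RS_a]=\mathbb E\sum_l(\mathbb E_lR)\tau_la_l\le2\sqrt\delta$. The same argument applies to $S_b$, which proves Eq. (6).

*Step 3: the two tilts stay close.* By Eq. (5),

$$|M_l^+-M_l^-|\le\mathbb E_l^+|Y^+_{l-1}-Y^-_{l-1}|+4\eta\tau_lb_l .$$

Iterate this bound, using nonexpansiveness and $Y_0^+=Y_0^-$. The tilted conditional densities are at most $3$, so

$$|M_l^+-M_l^-|\le4\eta\,\mathbb E_l^+S_b\le12\eta\,\mathbb E_lS_b. \tag{7}$$

*Step 4: first-order terms cancel.* By Eq. (5),

$$M_l^\pm-M_l=\mathbb E_l^\pm(Y^\pm_{l-1}-Y_{l-1})\pm\eta\,C_l(Y_{l-1})/H_l^\pm .$$

Using $|p+q|^2\le|p|^2+2\langle p+q,q\rangle$ and Jensen's inequality,

$$|Y_l^\pm-Y_l|^2\le\mathbb E_l^\pm|Y^\pm_{l-1}-Y_{l-1}|^2\pm\frac{2\eta}{H_l^\pm}\langle M_l^\pm-M_l,C_l(Y_{l-1})\rangle .$$

Multiply by $H_l^\pm$, take expectations, and average over the sign. The terms containing $M_l$ cancel. By Eq. (7), the quantity $\frac12\sum_\pm\mathbb E^\pm|Y_l^\pm-Y_l|^2$ therefore grows at step $l$ by at most

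$$\eta\,\mathbb E\langle M_l^+-M_l^-,C_l(Y_{l-1})\rangle\le12\eta^2\,\mathbb E[S_b\tau_la_l].$$

It starts at $\|\tilde h-h\|^2$ and ends at the left side of the lemma. By Eq. (6), its total growth is at most $12\eta^2\sqrt{192\,\delta\tilde\delta}\le84\eta^2(\delta+\tilde\delta)$. $\square$

Let $X,X'$ be the endpoints of two independent $s$-step walks from a common node drawn from $\mu$. Define $\mathrm{dev}_s(h)=\mathbb E|h(X)-h(X')|$. By reversibility, $(X,X')$ is distributed as the two ends of a stationary walk of length $2s$.

**Theorem 1 (Critical depths).** *For every undirected graph and $0<\varepsilon\le B$, there is a set $\mathcal C$ of at most $CB^2w^2/\varepsilon^4$ depths with the following property. Each $L\ge0$ can be written as $L=c(L)+2r$, with $c(L)\in\mathcal C$ and an integer $r\ge0$, so that*

$$\mathrm{dev}_r(h)\le\varepsilon\quad\text{for all }h\in\mathcal F_{c(L)}. \tag{8}$$

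*Consequently, in every depth-$L$ GCN, replacing $P$ by the identity after layer $c(L)$ changes the output by at most $\varepsilon$ in $\|\cdot\|_1$.*

*Proof.* Set $c_0=0$. Given $c_{j-1}$, let $s_j\ge1$ be the least integer for which some $f_j\in\mathcal F_{c_{j-1}}$ has $\mathrm{dev}_{s_j}(f_j)>\varepsilon$. Put $c_j=c_{j-1}+s_j$. If there is no such integer, put $s_j=c_j=\infty$ and stop.

Suppose that $c_1,\dots,c_t$ are finite. We bound $t$ by encoding $t$ independent Gaussian vectors into the reachable set of a single GCN.

*The tilts.* Extend each network $f_j$ to depth $c_t$ by layers with $\phi_l=\mathrm{id}$. Let $g_j$ be independent standard Gaussian vectors in the output spaces of the $f_j$. On the $s_j$ layers between depths $c_{j-1}$ and $c_j$, use the tilt

$$u^{(j)}=\sum_{v'}P^{s_j}(Z_{s_j},v')\,\operatorname{sign}\langle g_j,f_j(Z_0)-f_j(v')\rangle,\qquad\eta=\frac{\varepsilon}{52B},$$

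where $\operatorname{sign}0=0$. This tilt is bounded by $1$ and odd in $g_j$. By antisymmetry, it has mean zero given $Z_{s_j}$.

Run all $t$ networks with these same tilts, applying $\Gamma^+$ on each interval. Let $\tilde f_j$ be the resulting state of network $j$ at depth $c_{j-1}$. It depends only on $g_1,\dots,g_{j-1}$.

Changing the sign of $g_i$ exchanges $\Gamma^+$ and $\Gamma^-$ on interval $i$. So Lemma 3 applies on each interval, conditionally on the earlier Gaussians. The terms $\delta$ and $\mathbb E\tilde\delta$ telescope, each to at most $B^2$. Hence

$$\mathbb E\|\tilde f_j-f_j\|^2\le168\eta^2B^2\le(\varepsilon/4)^2. \tag{9}$$

*The correlation.* Let $F_j$ be the $\mu$-mean of the tilted state of network $j$ at depth $c_t$. After depth $c_{j-1}$ this network is linear, so the tilts with index above $j$ average out. Therefore

$$\mathbb E\langle g_j,F_j\rangle=\eta\,\mathbb E\big[u^{(j)}\langle g_j,\tilde f_j(Z_0)\rangle\big].$$

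Take $X,X'$ as in the definition of $\mathrm{dev}_{s_j}$. Let $\theta$ be the unit vector along $f_j(X)-f_j(X')$, or zero if this difference vanishes. We have $\mathbb E_g[g\operatorname{sign}\langle g,\theta\rangle]=\sqrt{2/\pi}\,\theta$. Symmetry between $X$ and $X'$, together with Eq. (9), gives

$$\mathbb E\langle g_j,F_j\rangle=\frac{\eta}{\sqrt{2\pi}}\,\mathbb E\langle\theta,\tilde f_j(X)-\tilde f_j(X')\rangle\ge\frac{\eta\varepsilon}{2\sqrt{2\pi}}.$$

*The count.* Concatenate the $t$ extended networks with weights $t^{-1/2}$. The vector $t^{-1/2}\bigoplus_jF_j$ lies in the set $\operatorname{conv}K_{c_t}$ of this GCN, and that set does not depend on the Gaussians. By Eq. (4), $\sqrt t\,\eta\varepsilon/(2\sqrt{2\pi})\le w$. Thus $t\le CB^2w^2/\varepsilon^4$.

*The conclusion.* Let $\mathcal C$ consist of all finite $c_j$ and $c_j+1$. For $c_j\le L<c_{j+1}$, choose $c(L)\in\{c_j,c_j+1\}$ with the parity of $L$.

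If $c(L)=c_j$, then $r<s_{j+1}$, and Eq. (8) holds by minimality. Otherwise $r+1<s_{j+1}$, and $h=\phi(Ph_0)$ with $h_0\in\mathcal F_{c_j}$. Jensen's inequality then gives $\mathrm{dev}_r(h)\le\mathrm{dev}_{r+1}(h_0)\le\varepsilon$.

Finally, let $f\in\mathcal F_L$ have state $h$ at depth $c(L)$, and let $\Phi$ be the composition of its remaining maps. Induction on the layers gives $|f(v)-\Phi(z)|\le\sum_uP^{2r}(v,u)|h(u)-z|$ for every vector $z$. In particular,

$$|f(v)-\Phi(h(v))|\le\sum_uP^{2r}(v,u)\,|h(u)-h(v)|. \tag{10}$$

The $\mu$-mean of the right side is $\mathrm{dev}_r(h)$. $\square$

The critical depths may be arbitrarily large. Only their number is bounded.

### B. Depth-Free Coreset Selection Problem

**Definition 1.** *A multiset $V_s$ of nodes is an $\varepsilon$-coreset for $\mathcal F$ if there is one coupling $\gamma$ of $\mu$ with the uniform distribution on $V_s$ such that*

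$$\mathbb E_{(v,u)\sim\gamma}|f(v)-f(u)|\le\varepsilon\quad\text{for all }f\in\mathcal F .$$

This implies $RS(V_s,f)\le\varepsilon$ for every $f\in\mathcal F$. It also preserves every loss that is Lipschitz in the Wasserstein-1 distance between embedding distributions. For example, the negative-pair term $\mathbb E|f(v)-f(v')|^2$ changes by at most $4B\varepsilon$ when anchors and negatives are both drawn from $V_s$.

**Theorem 2.** *Let $G$ be undirected, $0<\varepsilon\le B$, and $N_0=\exp(CB^2w^4/\varepsilon^6)$.*

*(a) There is a partition with at most $N_0$ cells such that $\|f-\Pi f\|_1\le\varepsilon$ for all $f\in\mathcal F$.*

*(b) If $N\ge N_0$ nodes are drawn independently from $\mu$, they form an $\varepsilon$-coreset for $\mathcal F$ with probability at least $0.9$.*

*Proof.* We obtain error $O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

(a) Lemma 2 gives a partition with at most $k_0=\exp(Cw^2/\varepsilon^2)$ cells for each $\mathcal F_c$, $c\in\mathcal C$. Let $\Pi$ be their common refinement, which has $k\le k_0^{|\mathcal C|}$ cells.

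For $f$, $h$ and $\Phi$ as in Eq. (10), the function $\bar f=\Phi(\Pi h)$ is constant on cells, and $\|f-\bar f\|_1\le2\varepsilon$. Hence $\|f-\Pi f\|_1\le4\varepsilon$.

(b) For $c\in\mathcal C$, define a pseudometric on $V^N$ by

$$\rho_c(\mathbf u,\mathbf u')=\sup_{h\in\mathcal F_c}\frac1N\sum_i|h(u_i)-h(u_i')| .$$

*One depth.* Suppose that the pairs $(U_i,U_i')$ are i.i.d., with $\mathbb E|h(U_i)-h(U_i')|\le2\varepsilon$ for all $h\in\mathcal F_c$. We claim that, for $N\ge(Bk_0/\varepsilon)^2$,

$$\mathbb E\rho_c(\mathbf U,\mathbf U')\le8\varepsilon,\qquad\operatorname{Var}\rho_c(\mathbf U,\mathbf U')\le B^2/N. \tag{11}$$

Changing one pair changes $\rho_c$ by at most $B/N$, so the Efron–Stein inequality gives the variance bound.

By symmetrization, the mean is at most $2\varepsilon$ plus twice the Rademacher average of the summands. Apply Lemma 2 to the empirical distribution of the $2N$ points. Replacing $h$ by its cell means changes the Rademacher average by at most $2\varepsilon$. The summands are then constant on each of $k_0^2$ groups and lie in $[0,B]$. Their Rademacher average is at most $Bk_0/\sqrt N\le\varepsilon$. This proves Eq. (11).

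*All depths.* Let $\mathbf X_0=\mathbf U$ be the sample, and let $\mathbf X_r$ be the positions of $N$ independent walks started from it. Let $\mathbf U'$ resample each node within its cell of $\Pi$, according to $\mu$. For $f$ of depth $L=c+2r$ with $c=c(L)$, Eq. (10) gives

$$\frac1N\sum_i|f(U_i)-\bar f(U_i)|\le\mathbb E[\rho_c(\mathbf X_0,\mathbf X_{2r})\mid\mathbf U]+\mathbb E[\rho_c(\mathbf U,\mathbf U')\mid\mathbf U]. \tag{12}$$

By Eq. (11), the excess of the last term over $8\varepsilon$ has mean at most $B/\sqrt N$.

For the first term we adapt Rota's argument [18]. Fix $c$ and finitely many values of $r$ that occur with it, the largest being $r^*$. Put $D=\rho_c(\mathbf X_0,\mathbf X_{2r^*})$. By Eq. (8), $D$ satisfies the bounds in Eq. (11).

Let $D_r=\mathbb E[D\mid\mathbf X_r,\mathbf X_{r+1},\dots]$, a reverse martingale, and let $\mathbf P$ be the product transition matrix. Reversibility gives $D_r=\sum_{\mathbf y}\mathbf P^r(\mathbf X_r,\mathbf y)\rho_c(\mathbf y,\mathbf X_{2r^*})$ for $r\le r^*$. By the triangle inequality,

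$$\sum_{\mathbf y}\mathbf P^r(\mathbf X_r,\mathbf y)\,\rho_c(\mathbf X_0,\mathbf y)\le D+\max_{i\le r^*}D_i .$$

The expectation of the left side given $\mathbf U$ is the first term of Eq. (12). By Doob's inequality, the largest excess of that term over $16\varepsilon$ has mean at most $3B/\sqrt N$. Monotone convergence extends this bound to all $r$ that occur with $c$.

*The coupling.* Let $\beta$ be the total variation distance between the cell masses and the sample's cell frequencies. Then $\mathbb E\beta\le\sqrt{k/N}$. The sum of $B\beta$ and all the excesses above has mean at most $B(4|\mathcal C|+\sqrt k)/\sqrt N$. For $N\ge N_0$ this mean is at most $\varepsilon/10$, so the sum is at most $\varepsilon$ with probability at least $0.9$.

On this event, couple $\mu$ and the sample so that the two nodes share a cell except with probability $\beta$. Comparing $f$ with $\bar f$ at both nodes gives $\mathbb E_\gamma|f(v)-f(u)|\le2\varepsilon+24\varepsilon+\varepsilon$ for all $f\in\mathcal F$. $\square$

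**Time Complexity.** Given the degrees, the sample is drawn in $O(|V|+N\log|V|)$ time. Training needs neither $\Pi$ nor $\gamma$.

### C. General Message Passing

In Eq. (1), the direct bound on Gaussian width can grow by a factor of $\sqrt2$ per layer, so Eq. (4) is lost. We show instead that, after an initial phase, every such network is close to a GCN on the *edges* of the graph.

**Theorem 3 (Main theorem).** *For every undirected graph and $0<\varepsilon\le B$, there is a partition of $V$ into $k$ cells, with*

$$\ln k\le(w/B)^4\exp\big(C(B/\varepsilon)^5\big),$$

*such that $\|f-\Pi f\|_2\le\varepsilon$ for all $f\in\mathcal M$.*

*Proof.* Again it suffices to obtain error $O(\varepsilon)$. Put $T=(B/\varepsilon)^4$. Call a network *short* if $\sum_l\alpha_l\le T$. A short network may still have arbitrarily many layers.

*Step 1: short networks.* We use Picard iteration. Set $h^{l,0}=0$ for all $l$. For $i\ge1$, set $h^{0,i}=h^0$ and

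$$h^{l,i}=\phi_l\big(\sqrt{1-\alpha_l}\,h^{l-1,i}\oplus\sqrt{\alpha_l}\,Ph^{l-1,i-1}\big).$$

The errors $\delta_{l,i}=\|h^l-h^{l,i}\|^2$ satisfy $\delta_{l,0}\le B^2$ and $\delta_{l,i}\le\delta_{l-1,i}+\alpha_l\delta_{l-1,i-1}$, with $\delta_{0,i}=0$ for $i\ge1$. Hence $\delta_{L,m}\le B^2T^m/m!$. For $m=\lceil e^2T\rceil$, this is at most $B^2e^{-m}\le\varepsilon^2$.

Let $y^i=\bigoplus_l\sqrt{\alpha_l}\,h^{l-1,i}$. At each node, $h^{l,i}$ is a 1-Lipschitz function of $x\oplus Py^{i-1}$. So $y^i$ is a $\sqrt T$-Lipschitz function of the same input. Therefore $h^{L,m}$ belongs to the class of outputs of $m$-round recursions

$$y^0=0,\qquad y^i=\psi_i(x\oplus Py^{i-1}),\qquad\mathrm{Lip}(\psi_i)\le\sqrt T .$$

This class is closed under concatenation, and its images have Gaussian width at most $(2\sqrt T)^mw$. Lemma 2 gives a partition $\Pi_0$ with at most $k_0$ cells, where $k_0\ge2$ and $\ln k_0\le C(4T)^mw^2/\varepsilon^2$, such that

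$$\|h-\Pi_0h\|\le2\varepsilon\quad\text{for every output }h\text{ of a short network.} \tag{13}$$

*Step 2: the edge walk.* Give each ordered edge $(v,u)$ the weight $\mu_vP(v,u)$. For a function $z$ on ordered edges, let $Sz(v,u)=z(u,v)$. Let $J_1$ and $J_2=SJ_1S$ be the conditional expectations given the first and second endpoint.

The operator $\Delta=2I-J_1-J_2$ is self-adjoint, commutes with $S$, and has spectrum in $[0,2]$. Since $(J_1+J_2)/2$ is a reversible Markov matrix, so is $R_\alpha=e^{-\alpha\Delta}$. For the same reason, $\langle z,\Delta z\rangle$ is a nonnegative combination of terms $|z(e)-z(e')|^2$. Nonexpansive maps therefore cannot increase it.

Regard a node function $h$ as a function of the first endpoint. Then

$$Ph=SJ_2h,\qquad\Delta h=h-J_2h,\qquad\langle h,\Delta h\rangle=\|\Delta h\|^2=\|h\|^2-\|Ph\|^2 .$$

Eq. (1) gives $\|h^l\|^2\le\|h^{l-1}\|^2-\alpha_l\|\Delta h^{l-1}\|^2$. Thus

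$$\sum_l\alpha_l\|\Delta h^{l-1}\|^2\le B^2. \tag{14}$$

If the network is short, put $l_0=L$. Otherwise, restrict the sum in Eq. (14) to the layers up to the first one at which $\sum\alpha_l$ exceeds $T$. This gives an index $l_0$ such that the first $l_0$ layers form a short network and $\|\Delta h^{l_0}\|^2\le B^2/T$.

Set $z^{l_0}=h^{l_0}$, and for $l>l_0$ define

$$z^l=\phi_l\big(\sqrt{1-\alpha_l}\,R_{\alpha_l}z^{l-1}\oplus\sqrt{\alpha_l}\,SR_{\alpha_l}z^{l-1}\big).$$

The doubled state $\zeta^l=(z^l\oplus Sz^l)/\sqrt2$ then satisfies

$$\zeta^l=\Psi_l(R_{\alpha_l}\zeta^{l-1}). \tag{15}$$

Up to the scaling by $\sqrt2$, the map $\Psi_l$ sends $(a,b)$ to

$$\big(\phi_l(\sqrt{1-\alpha_l}\,a\oplus\sqrt{\alpha_l}\,b),\ \phi_l(\sqrt{1-\alpha_l}\,b\oplus\sqrt{\alpha_l}\,a)\big),$$

so it is 1-Lipschitz.

For $\lambda\in[0,2]$ and $\alpha\in[0,1]$, we have $1-e^{-2\alpha\lambda}\ge\alpha\lambda/3$. Hence the energy $\langle\zeta,\Delta\zeta\rangle=\langle z,\Delta z\rangle$ drops at layer $l$ by at least $\alpha_l\|\Delta z^{l-1}\|^2/3$. It follows that

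$$\sum_{l>l_0}\alpha_l\|\Delta z^{l-1}\|^2\le3B^2/T. \tag{16}$$

*Step 3: the edge network tracks the original one.* Fix $l>l_0$. Abbreviate $h=h^{l-1}$, $z=z^{l-1}$, $\alpha=\alpha_l$ and $R=R_\alpha$. Put $p=h-z$ and $Q=I-\alpha\Delta$. Since $S$ is an isometry and $Qh=(1-\alpha)h+\alpha J_2h$,

$$\begin{aligned}\|h^l-z^l\|^2&\le(1-\alpha)\|h-Rz\|^2+\alpha\|J_2h-Rz\|^2\\&=\|Qp+(Q-R)z\|^2+\alpha(1-\alpha)\|\Delta h\|^2 .\end{aligned}$$

For $\lambda\in[0,2]$ we have

$$(1-\alpha\lambda)^2\le1-\alpha(1-\alpha)\lambda^2,\qquad|1-\alpha\lambda-e^{-\alpha\lambda}|\le\tfrac12\alpha^2\lambda^2\le\alpha\lambda .$$

By the spectral theorem,

$$\|Qp+(Q-R)z\|^2\le\|p\|^2-\alpha(1-\alpha)\|\Delta p\|^2+\alpha^2\|\Delta p\|\|\Delta z\|+\alpha^2\|\Delta z\|^2 .$$

Now use $\|\Delta h\|^2-\|\Delta p\|^2\le2\|\Delta h\|\|\Delta z\|$ and $\|\Delta p\|\le\|\Delta h\|+\|\Delta z\|$. These give

$$\|h^l-z^l\|^2\le\|h-z\|^2+2\alpha\big(\|\Delta h\|\|\Delta z\|+\|\Delta z\|^2\big).$$

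Sum over $l$, and apply Cauchy–Schwarz with Eqs. (14) and (16):

$$\|h^L-z^L\|^2\le2\sqrt3\,B^2/\sqrt T+6B^2/T\le10\varepsilon^2. \tag{17}$$

*Step 4: applying Theorem 2.* Start Eq. (15) from $\Pi_0h^{l_0}$ instead of $h^{l_0}$. The recursion is nonexpansive in $L^2$, so by Eq. (13) this changes $z^L$ by at most $2\varepsilon$.

Give each node the new feature $x'_v=(B/\sqrt2)\,e_{\mathrm{cell}(v)}$, where cells refer to $\Pi_0$. Give each edge the feature $(x'_v\oplus x'_u)/\sqrt2$. The possible edge features form a set of diameter $B$ and Gaussian width at most $B\sqrt{2\ln k_0}$. The values of $\Pi_0h^{l_0}$ have diameter at most $B$. By Kirszbraun's theorem, the new initial state $\zeta^{l_0}$ is therefore a 1-Lipschitz function of the edge feature.

Suppose first that all $\alpha_l$ are multiples of $1/n$. Then Eq. (15) is a GCN for the reversible matrix $R_{1/n}$, which is the random walk of a weighted undirected graph. Apply Theorem 2(a) to this graph with accuracy $\varepsilon^2/B$. We obtain an edge partition $\Pi'$ with $k'$ cells, where $\ln k'\le C(B/\varepsilon)^{12}(\ln k_0)^2$. For all these networks,

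$$\|\zeta^L-\Pi'\zeta^L\|^2\le B\|\zeta^L-\Pi'\zeta^L\|_1\le\varepsilon^2 .$$

Combining this with Eq. (17), $h^L$ is within $(\sqrt{10}+2+\sqrt2)\varepsilon\le7\varepsilon$ of a function that is constant on the cells of $\Pi'$.

Label $v$ by the cell of $(v,u)$, where $u\sim P(v,\cdot)$. Lemma 1 gives a node partition with at most $k'+k'^2$ cells and error at most $10\varepsilon$. Its size satisfies the stated bound, uniformly in $n$.

The set $V$ has finitely many partitions, so one partition occurs for infinitely many $n\in\{1!,2!,\dots\}$. It serves every network with rational coefficients $\alpha_l$. By continuity it serves all of $\mathcal M$. $\square$

## IV. View Generator

### A. Insights on Positive Views

Theorem 3 gives views that need no labels: replace $v$ by a $\mu$-random node $\hat v$ of its cell. This view carries at most $\ln k$ nats about $v$. Yet $\mathbb E|f(v)-f(\hat v)|^2\le2\varepsilon^2$ for every $f\in\mathcal M$. We now show that the contrastive objective finds comparably good views without knowing the partition.

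### B. Positive View Generation Problem

**Definition 2.** *A view is any random variable $U$ jointly distributed with $v\sim\mu$. Its leakage is $I(v;U)$. Its distortion is*

$$\mathcal D(U)=\sup_{f\in\mathcal M}\mathrm{mmse}(f\mid U),\qquad\mathrm{mmse}(f\mid U)=\mathbb E|f(v)-\mathbb E[f\mid U]|^2 .$$

Low leakage expresses diversity, since two independently generated views of $v$ share at most $I(v;U)$ nats. Low distortion expresses locality. The definition covers edge deletion, edge addition, feature perturbation and every other augmentation.

Let $\overline{\mathcal M}$ consist of the Euclidean embeddings of $V$ whose matrices of squared distances lie in the closed convex hull of those of $\mathcal M$. These are the limits of concatenations of networks. The loss in Eq. (2) is continuous in the squared distances, so it has a minimizer $f^*\in\overline{\mathcal M}$. Since $\mathrm{mmse}(f\mid U)$ is linear in the squared distances, passing to $\overline{\mathcal M}$ leaves $\mathcal D$ unchanged.

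The next proof follows the first-order argument behind the Kiefer–Wolfowitz equivalence theorem [22].

**Theorem 4.** *Let $Y=f^*(v)+\sigma g$. For every view $U$,*

$$I(v;Y)\le I(v;U)+\frac{\mathcal D(U)}{2\sigma^2},\qquad\mathcal D(Y)\le2\sigma^2I(v;Y).$$

*In particular, suppose that some view has leakage at most $r>0$ and distortion at most $\delta>0$. Then $\sigma^2=\delta/(2r)$ gives leakage at most $2r$ and distortion at most $2\delta$.*

*Proof.* We use the I-MMSE identity [23]. For side information $W$ and independent Gaussian noise, it states that

$$\frac{d}{ds}I\big(v;\sqrt s\,f(v)+g\mid W\big)=\tfrac12\,\mathrm{mmse}\big(f\mid\sqrt s\,f(v)+g,\,W\big).$$

The right side is nonincreasing in $s$. Integrating up to $s=\sigma^{-2}$ gives

$$\mathrm{mmse}(f^*\mid Y)\le2\sigma^2I(v;Y),\qquad I(v;Y\mid U)\le\frac{\mathrm{mmse}(f^*\mid U)}{2\sigma^2}.$$

The second inequality and the chain rule prove the leakage bound.

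For $f\in\mathcal M$, let $J(s,t)=-l_\sigma(\sqrt s\,f^*\oplus\sqrt t\,f)$. By the same identity, $J$ has continuous partial derivatives on $[0,\infty)^2$. At $(1,0)$ they equal $\mathrm{mmse}(f^*\mid Y)/(2\sigma^2)$ and $\mathrm{mmse}(f\mid Y)/(2\sigma^2)$.

Optimality of $f^*$ gives $J(1-t,t)\le J(1,0)$. Differentiating at $t=0$ yields $\mathrm{mmse}(f\mid Y)\le\mathrm{mmse}(f^*\mid Y)$, which proves the distortion bound. $\square$

### C. Sampling Algorithm

To obtain an actual local subgraph, draw $Y$, and then draw $\hat v$ with probability proportional to $\mu_{\hat v}\exp(-|Y-f^*(\hat v)|^2/2\sigma^2)$. Return the neighborhood of $\hat v$.

Given $Y$, the nodes $v$ and $\hat v$ are independent and identically distributed. Hence $\mathbb E|f(v)-f(\hat v)|^2\le2\mathcal D(Y)$ for all $f\in\mathcal M$. Take $k\ge2$ as in Theorem 3 and $\sigma^2=\varepsilon^2/(2\ln k)$. On every undirected graph, the leakage is then at most $2\ln k$ and the squared error is at most $4\varepsilon^2$.

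## V. Lower Bounds

**Theorem 5.**

*(a) For one-hot features with $q=2^t$ categories and any fixed $\varepsilon\le0.09$, the bound $O(\log q)$ of Theorem 1 is optimal.*

*(b) Let $m\ge1$, $q\ge16m^2$ and $\varepsilon=1/(8\sqrt m)$. With one-hot features on $q$ categories, Theorems 2(a) and 3 can require $\frac12\exp(w^2/(512\varepsilon^2))$ cells.*

*(c) On directed graphs with features $\pm1$, error $1/2$ for all GCNs can require $|V|^{0.18}$ cells.*

*(d) If layers may have any fixed Lipschitz constant above $1$, then $|V|$ cells can be required.*

*Proof.* (a) Let $V=\{\pm1\}^t$, with one category per node. Let the walk resample coordinate $j$ with probability $2^{-j}$, independently over $j$. This walk is symmetric. The map $v\mapsto v_j/\sqrt2$ is 1-Lipschitz in the features, and $c$ propagation steps multiply it by $(1-2^{-j})^c$.

This factor is at most $1/e$ for $c=2^j$, and at least $1/2$ for $c\le2^{j-1}$. Since $(1/2-1/e)/\sqrt2>0.09$, each of the $t$ intervals $(2^{j-1},2^j]$ must contain a critical depth.

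(b) For each $m$-subset $A$ of the categories, take a clique with self-loops whose nodes carry those categories. The GCN $f=Px$ equals $\mathbf 1_A/m$ on that clique.

A uniformly random $m$-subset shares at least $m/2$ elements with a given one with probability at most $2^m(m/q)^{m/2}\le q^{-m/4}$. Otherwise the two embeddings are at distance at least $m^{-1/2}$. So every ball of radius $2\varepsilon$ has mass at most $q^{-m/4}$.

If $\|f-\Pi f\|_1\le\varepsilon$, at least half of the mass lies within $2\varepsilon$ of its cell mean. Thus there are at least $q^{m/4}/2$ cells. The claim follows from $w^2\le2\ln q$.

(c) Let $V=\{\pm1\}^t$, let $P$ be the cyclic shift, let $\mu$ be uniform, and put $x_v=v_1$. Every coordinate of $v$ is the output of a GCN of some depth. If $\|f-\Pi f\|_1\le1/2$ for all of them, the cell predicts each coordinate with error probability at most $1/4$. Fano's inequality gives $\log_2k\ge t(1-H_2(1/4))\ge0.18t$.

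(d) Take nodes that have only self-loops and distinct features in $[0,1]$. Multiplying by $1+\delta$ at every layer moves any two nodes arbitrarily far apart. $\square$

## VI. Conclusion

We have shown that node redundancy is a property of all undirected graphs with features of bounded Gaussian width. One bounded partition serves every nonexpansive mean-aggregation network, whatever its depth and width. For GCNs, only boundedly many depths matter, and one random sample represents the graph at all of them.

The results are structural. The worst-case sizes are far too large to prescribe a practical node budget, and we give no efficient algorithm for the partition or for the minimizer in Theorem 4. The upper bounds on the number of cells do not match Theorem 5(b). It also remains open whether the fixed sample of Theorem 2(b) serves all of $\mathcal M$.
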